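# Stealthiness Exponents of Quantized Zero Dynamics Attacks against Square Multi-input Sampled-data Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimura and Ishii gave a quantized attack that destabilizes a non-minimum phase single-input plant with an output error arbitrarily close to $|CB|d$, where $d$ is the quantization width. We determine how far this level can be lowered when there are several inputs and the sampling period $T$ is small. The plants considered are stable and square, have a vector relative degree, and have an unstable zero after fast sampling. If the plant matrices are rational, then for every $\delta>0$ the least error of a destabilizing quantized attack lies between $T^{\sigma^*+\delta}$ and $T^{\sigma^*-\delta}$, except for a vanishing fraction of small periods. The exponent $\sigma^*$ is given by a max–min formula, and the lower bound applies to all attacks. Every rational number at least $2$ occurs as $\sigma^*$ for a plant whose $\|CB\|$ is of order $T$. Examples show that neither the rationality assumption nor the exceptional periods can be dropped.

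## I. Introduction

A zero dynamics attack drives the state of a plant to infinity while leaving the measured output almost unchanged [2]. Digital control is especially exposed to it, because sampling can create unstable zeros [3], [4]. For real-valued attack signals, multi-input and multirate versions are studied in [5], [6].

Kimura and Ishii [1] asked what remains of the attack when its values must be multiples of a quantization width $d$. For single-input single-output plants they compared static quantization, dynamic quantization, and a modified zero dynamics attack. The last of these reaches any error level above $|CB|d$, where $B$ and $C$ are the input and output matrices of the discretized plant.

With $m$ inputs, rounding each channel separately leads to the level $\|CB\|d$. The same quantity governs optimal dynamic quantizers for minimum phase plants [7], [8]. An attacker need not treat the channels or the sampling instants separately, however. A step in one input can be cancelled almost exactly by many steps in another input, spread over several samples. We are not aware of earlier work that determines how much an attacker gains in this way.

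We find the exact power of the sampling period $T$ for stable square plants that have a vector relative degree and an unstable sampled zero. In the main result, Theorem 2, the plant matrices are rational. For most small $T$, the optimal error then has the exponent

$$
\sigma^*=\max_{V\ \mathrm{vulnerable}}\ \min_{W\subsetneq V}\ \frac{r(V)-r(W)}{\dim V-\dim W}.
$$

Here $V$ and $W$ are spaces of inputs defined by linear recurrences with integer coefficients, and $r(V)$ is a relative degree attached to $V$. A space is vulnerable if it contains a real-valued zero dynamics attack.

For one input, $\sigma^*$ is the relative degree, in agreement with [1]. For several inputs it can be fractional, and the improvement over $\|CB\|d$ can be an arbitrarily large power of $T$. The improvement over the worst-case error of closest-vector rounding of each sample can be equally large. For real plant matrices, the simpler Theorem 1 shows that almost every choice of actuator directions gives the mean relative degree as the exponent.

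Several ingredients come from elsewhere. Integer filters are used in integer-forcing equalization [9]. The slope filtration below is the Harder–Narasimhan construction; see Grayson [10] for lattices. We use the nondivergence theorem of Kleinbock and Margulis [11], which Breuillard and de Saxcé [12] combined with such filtrations in Diophantine approximation. The additional steps here are the passage from signals of unlimited length to lattices of finite rank (Lemma 5) and a two-sided bound on attacks (Proposition 2).

Section II states the problem. Section III develops relative degrees of input subspaces. Section IV gives two attack methods and the matching lower bounds. Section V contains examples, and Section VI concludes.

**Notation.** A sequence $b[0],b[1],\dots$ is identified with the power series $\sum_k b[k]\zeta^k$ in the delay $\zeta=z^{-1}$. For a vector or matrix series, $\|\cdot\|_\infty$ is the supremum and $\|\cdot\|_1$ the sum of the absolute values of all its scalar coefficients. By $\|CB\|$ we mean the largest absolute row sum. We put $\mathbb F=\mathbb Q(\zeta)$.

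For a tall or square matrix $Y$ of power series in $T$, $\operatorname{ord}Y$ is the least order of vanishing at $T=0$ among its maximal minors. For a real matrix $Z$, $\operatorname{vol}Z=\det(Z^\top Z)^{1/2}$. Positive constants $c$ and constants in $O(\cdot)$ do not depend on $T$.

A statement holds *for most small $T$* if, for some $\alpha>0$, the periods in $(0,\tau]$ at which it fails lie in a set of measure $O(\tau^{1+\alpha})$ as $\tau\to0$.

## II. Problem formulation

### A. Sampled-data system with several quantized inputs

Consider the plant

$$
\dot x(t)=A_cx(t)+B_c(v(t)+b(t)),\qquad y(t)=Cx(t),
$$

with $m$ inputs, $m$ outputs and a Hurwitz matrix $A_c$. The feedforward control $v$ and the attack $b$ take values in $d\mathbb Z^m$ and pass through a zero-order hold of period $T$. The output is sampled with the same period. We write $q$ for componentwise rounding to a nearest point of $d\mathbb Z$. The plant has *rational data* if $A_c,B_c,C$ have rational entries.

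From now on, $x$ and $y$ denote the deviations caused by the attack. With $A=e^{A_cT}$ and $B=\int_0^Te^{A_ct}B_c\,dt$, they satisfy

$$
x[k+1]=Ax[k]+Bb[k],\qquad y[k]=Cx[k],\qquad x[0]=0.
$$

The step response is $S(t)=\sum_{j\ge1}M_jt^j/j!$, where $M_j=CA_c^{j-1}B_c$. Thus $CB=S(T)$ and $y=P_Tb$, where

$$
P_T(\zeta)=\zeta C(I-\zeta A)^{-1}B=(1-\zeta)\sum_{k\ge0}S(kT)\zeta^k. \tag{1}
$$

**Assumption 1.** The plant has a vector relative degree $(r_1,\dots,r_m)$. That is, row $i$ of $M_j$ vanishes for $j<r_i$, and the matrix $D$ whose row $i$ is row $i$ of $M_{r_i}$ is invertible.

Put $\nu=r_1+\dots+r_m$. Then $\|CB\|$ is of order $T^{\min_i r_i}$, and

$$
\det CB=T^\nu\Big(\frac{\det D}{r_1!\cdots r_m!}+O(T)\Big). \tag{2}
$$

We always take $T<1$ small enough for $CB$ to be invertible.

### B. Quantized attacks

Following [1], an attack is $\epsilon$-*stealthy* if $\|y\|_\infty\le\epsilon$. It meets the disruptive condition of [1] for every sequence of thresholds exactly when the state deviation is unbounded. Since the plant is stable and $B$ has full column rank, this happens exactly when $b$ is unbounded. The optimal error is therefore

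$$
\epsilon^*(T)=\inf\big\{\|P_Tb\|_\infty:\ b[k]\in d\mathbb Z^m\text{ for all }k,\ b\text{ unbounded}\big\}.
$$

There is no restriction on how $b$ is generated.

*Problem:* For a fixed plant and a fixed $d$, find the power of $T$ that describes $\epsilon^*(T)$ as $T\to0$.

### C. Zero dynamics attacks within a subspace

**Assumption 2.** For all small $T$, the discretized plant has an unstable zero, that is, $\det P_T(1/\lambda)=0$ for some $\lambda\in\mathbb C$ with $|\lambda|>1$.

This assumption is automatic if some $r_i\ge3$. To see this, let

$$
E_j(\zeta)=\frac{1-\zeta}{j!}\sum_{k\ge1}k^j\zeta^k\in\mathbb F
$$

be the discretization of $1/s^j$. Row $i$ of $S(t)$ is $O(t^{r_i})$ on $[0,\infty)$. Hence $T^{-\nu}\det P_T$ tends to $\det D\prod_iE_{r_i}$, locally uniformly in $|\zeta|<1$. The nonzero roots of $E_j$ are those of the Euler–Frobenius polynomial, which has a root with $0<|\zeta|<1$ when $j\ge3$ [3]. Hurwitz's theorem now gives the claim.

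Let $V$ be a subspace of $\mathbb F^m$ with basis matrix $X$. A real sequence $a$ *lies in* $V$ if $a=X\beta$ for a vector $\beta$ of real formal Laurent series. We call $V$ *vulnerable at* $T$ if some unbounded real sequence $a$ lying in $V$ has bounded output $P_Ta$. Scaling $a$ makes this output as small as desired. A subspace containing a vulnerable one is vulnerable, and the zero subspace is not vulnerable.

**Lemma 1.** Let $V\ne0$, and let $X$ be a basis matrix of the $\mathbb Q[\zeta]$-module $V\cap\mathbb Q[\zeta]^m$.

(a) $V$ is vulnerable at $T$ if and only if $P_T(\zeta_0)X(\zeta_0)$ has a nonzero kernel for some $\zeta_0$ with $0<|\zeta_0|\le1$.

(b) $V$ is vulnerable either at all sufficiently small $T$ or at no sufficiently small $T$.

*Proof:* (a) The module is saturated in $\mathbb Q[\zeta]^m$, so it is a direct summand and $X$ has a polynomial left inverse. Hence, if a sequence $a$ equals $X\beta$, then $\beta$ is a power series, and it is bounded exactly when $a$ is.

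Suppose that $P_T(\zeta_0)X(\zeta_0)\xi=0$ with $\xi\neq0$. Then $P_TX\xi=(1-\zeta/\zeta_0)f$ with $\|f\|_1<\infty$. Take $\beta=\xi/(1-\zeta/\zeta_0)$ if $|\zeta_0|<1$, and $\beta=\xi/(1-\zeta/\zeta_0)^2$ if $|\zeta_0|=1$. Then $\beta$ is unbounded and $P_TX\beta$ is bounded. The real or the imaginary part of $X\beta$ is the required sequence.

Suppose that there is no such $\zeta_0$, and let $\Pi=\det(I-\zeta A)P_TX$. The Smith form of this polynomial matrix gives a polynomial matrix $Z$ with $Z\Pi=\zeta^lgI$, where the polynomial $g$ has no root in $|\zeta|\le1$. Thus $\zeta^l\beta$ is obtained from $P_TX\beta$ by a stable filter. A bounded output therefore forces a bounded $\beta$.

(b) The minors of $\Pi$ are entire in $T$ and polynomial in $\zeta$. The pairs $(T,\zeta_0)$ as in (a), with $0<T\le1$, therefore form a bounded semianalytic subset of $\mathbb R^3$. Such a set has finitely many connected components [13]. Its projection to the $T$-axis is thus a finite union of intervals and points. ∎

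In the first case of (b) we simply call $V$ *vulnerable*. By Assumption 2, $\mathbb F^m$ is vulnerable.

## III. Relative degrees of input subspaces

### A. Definition of the exponent

Expanding (1) in powers of $T$ gives the formal series

$$
\hat P=\sum_{j\ge1}T^jE_j(\zeta)M_j=\operatorname{diag}(T^{r_i}E_{r_i})\,(D+O(T)).
$$

For a subspace $V\subseteq\mathbb F^m$ with basis matrix $X$, define its *relative degree* by $r(V)=\operatorname{ord}(\hat PX)$, with $r(0)=0$. This does not depend on the basis. We have $r(\mathbb F^m)=\nu$. Completing $X$ to an invertible matrix and using the Laplace expansion shows that $0\le r(V)\le\nu$.

For $V\ne0$, put

$$
\sigma(V)=\min_{W\subsetneq V}\frac{r(V)-r(W)}{\dim V-\dim W},\qquad \sigma^*=\max_{V\ \mathrm{vulnerable}}\sigma(V). \tag{3}
$$

Call the plant *balanced* if $r(W)\le(\nu/m)\dim W$ for every $W$. A balanced plant has $\sigma^*=\nu/m$. Indeed, $\sigma(\mathbb F^m)\geq\nu/m$, while $\sigma(V)\le r(V)/\dim V\le\nu/m$ for every $V\neq0$.

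We next replace the plant by a polynomial model. Put $K=\nu+1$ and

$$
R=(1-\zeta)^K\sum_{j=1}^{\nu}T^jE_j(\zeta)M_j.
$$

**Lemma 2.** The matrix $R$ is polynomial in $T$ and $\zeta$, and $\|(1-\zeta)^KP_T-R\|_1=O(T^K)$.

*Proof:* By (1), $(1-\zeta)^KP_T=(1-\zeta)^{K+1}\sum_kS(kT)\zeta^k$. The matrix $R$ is the same expression with $S$ replaced by its Taylor polynomial of degree $\nu$. For $k\le K$, the two coefficients of $\zeta^k$ therefore differ by $O(T^K)$.

For $k>K$, both coefficients are finite differences of order $K+1$ on $[(k-K-1)T,kT]$. The one for $R$ vanishes. Since $S^{(K+1)}$ decays exponentially, the other is $O(T^{K+1}e^{-c(k-K-1)T})$. These terms sum to $O(T^K)$. ∎

Since $R\equiv(1-\zeta)^K\hat P\pmod{T^K}$ and $r(V)<K$, we have $r(V)=\operatorname{ord}(RX)$. In particular, $\operatorname{ord}\det R=\nu$.

### B. The slope filtration

For the rest of this section the plant has rational data.

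Let $U\subset\mathbb Q[\zeta]^m$ be a finite-dimensional $\mathbb Q$-space with basis $u_1,\dots,u_k$. Let $Y(T)$ be the matrix whose column $i$ lists all $\zeta$-coefficients of $Ru_i$. Put $r_0(U)=\operatorname{ord}Y$ and $r_0(0)=0$. Both $r$ and $r_0$ can be read from the $\mathbb F$-space

$$
\mathcal N=\Big\{(\xi_0,\dots,\xi_{K-1})\in(\mathbb F^m)^K:\ R\sum_jT^j\xi_j\equiv0\pmod{T^K}\Big\}.
$$

**Lemma 3.** We have $r(V)=\dim_{\mathbb F}(\mathcal N\cap V^K)$ and $r_0(U)=\dim_{\mathbb Q}(\mathcal N\cap U^K)$. Consequently, $r_0(\zeta U)=r_0(U)$, and both functions are nondecreasing and supermodular. For $r$, the latter means

$$
r(V+W)+r(V\cap W)\ge r(V)+r(W).
$$

*Proof:* Let $T^{e_1},\dots,T^{e_k}$ be the diagonal of the Smith form of $Y$ over $\mathbb Q[[T]]$, allowing $e_i=\infty$. Then $r_0(U)=\sum_ie_i$, and the kernel of $Y$ modulo $T^K$ has dimension $\sum_i\min(e_i,K)$.

Suppose that some $e_i>\nu$. Then there is $u\in U[[T]]$ with $u\not\equiv0\pmod T$ and $Ru\equiv0\pmod{T^{\nu+1}}$. Multiplying by the adjugate of $R$ gives $(\det R)u\equiv0\pmod{T^{\nu+1}}$. This contradicts $\operatorname{ord}\det R=\nu$, and the formula for $r_0$ follows. The same argument for $RX$ over $\mathbb F[[T]]$ gives the formula for $r$.

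Monotonicity and shift invariance are now immediate. The spaces $\mathcal N\cap V^K$ and $\mathcal N\cap W^K$ intersect in $\mathcal N\cap(V\cap W)^K$, and their sum lies in $\mathcal N\cap(V+W)^K$. This gives supermodularity of $r$, and likewise of $r_0$. ∎

We use the following observation twice. Let $f$ be a supermodular function with finitely many values on the subspaces of a finite-dimensional space. Call $U$ *dominant* if $f(U)\ge f(U')$ for all $U'\subseteq U$. Then

$$
\text{a maximizer }U^*\text{ of }f\text{ of largest dimension contains every dominant }U. \tag{4}
$$

Indeed, $f(U^*+U)\ge f(U^*)+f(U)-f(U\cap U^*)\ge f(U^*)$. In particular, $U^*$ is unique, and we call it the largest maximizer.

**Lemma 4.** There is a chain $0=V_0\subsetneq V_1\subsetneq\dots\subsetneq V_l=\mathbb F^m$ such that the numbers $\sigma_i=\sigma(V_i)$ strictly decrease and

$$
\sum_{i=1}^l\sigma_i(\dim V_i-\dim V_{i-1})=\nu. \tag{5}
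$$

If $V_j$ is the first vulnerable member of the chain, then $\sigma^*=\sigma_j$.

*Proof:* For real $\mu$, let $V(\mu)$ be the largest maximizer of $f_\mu(V)=r(V)-\mu\dim V$. A nonzero $V$ is dominant for $f_\mu$ exactly when $\sigma(V)\ge\mu$. By (4), $V(\mu)$ is the largest such subspace, or zero if there is none.

Thus $V(\mu)$ grows from $0$ to $\mathbb F^m$ as $\mu$ decreases. Let the $V_i$ be its distinct values. Then $V(\mu)=V_i$ exactly for $\sigma_{i+1}<\mu\le\sigma_i$, where $\sigma_0=\infty$ and $\sigma_{l+1}=-\infty$.

By continuity in $\mu$, both $V_{i-1}$ and $V_i$ maximize $f_{\sigma_i}$. Hence $r(V_i)-r(V_{i-1})=\sigma_i(\dim V_i-\dim V_{i-1})$, and summing gives (5).

Finally, if $V$ is vulnerable, so is $V(\sigma(V))\supseteq V$. Therefore $\sigma(V)\le\sigma_j$, and equality holds for $V=V_j$. ∎

### C. Reduction to finitely many samples

The slope $\sigma(V)$ concerns signals of unlimited length. The next lemma shows that finitely many samples realize it up to an arbitrarily small loss.

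**Lemma 5.** Let $V\ne0$ and $\mu<\sigma(V)$. There is a finite-dimensional $\mathbb Q$-space $U\subset V\cap\mathbb Q[\zeta]^m$ that spans $V$ over $\mathbb F$ and satisfies

$$
r_0(U)-r_0(U')\ge\mu(\dim U-\dim U')\quad\text{for all }U'\subseteq U. \tag{6}
$$

*Proof:* For an $\mathbb F$-space $Z$ of vectors, let $Z_{<N}$ be the $\mathbb Q$-space of its polynomial elements of degree less than $N$. As $N\to\infty$,

$$
\dim_{\mathbb Q}Z_{<N}=N\dim_{\mathbb F}Z+O(1).
$$

The lower bound comes from shifts of a polynomial basis. The upper bound comes from an injective projection onto $\dim Z$ coordinates. Applying this to $Z=\mathcal N\cap W^K$ and using Lemma 3, we get, for every subspace $W\subseteq\mathbb F^m$,

$$
r_0(W_{<N})=Nr(W)+O(1). \tag{7}
$$

Let $U_N$ be the largest maximizer of $f(U)=r_0(U)-\mu\dim U$ among the subspaces of $V_{<N}$. Both $U_N$ and $\zeta U_N$ are dominant subspaces of $V_{<N+1}$. By (4),

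$$
U_N+\zeta U_N\subseteq U_{N+1}.
$$

Let $W\subseteq V$ be the $\mathbb F$-span of all the $U_N$. Some $U_{N_0}$ contains a basis of $W$. Then $U_N$ contains the shifts of this basis by $0,\dots,N-N_0$ steps, and $U_N\subseteq W_{<N}$. Hence $\dim U_N=N\dim W+O(1)$. By (7) and the monotonicity of $r_0$,

$$
Nf_\mu(V)+O(1)=f(V_{<N})\le f(U_N)\le Nf_\mu(W)+O(1).
$$

Thus $f_\mu(W)\ge f_\mu(V)$. Since $\mu<\sigma(V)$, this forces $W=V$. Take $U=U_{N_0}$. ∎

## IV. Quantized attacks for multi-input systems

We consider two methods. The first rounds one sample at a time and extends the third method of [1]. The second applies static quantization behind an integer filter. Assumptions 1 and 2 hold throughout.

### A. Attack method 1 via closest-vector rounding

Let $\Lambda=CB\,d\mathbb Z^m$. In the maximum norm, let $\ell(\Lambda)$ be the length of a shortest nonzero vector of $\Lambda$. Let $\rho(\Lambda)$ be its covering radius, that is, the largest distance from a point of $\mathbb R^m$ to $\Lambda$.

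**Proposition 1.** We have $\ell(\Lambda)\le\epsilon^*(T)\le2\rho(\Lambda)\le\|CB\|d$.

*Proof:* The first nonzero value $b[k]$ produces $y[k+1]=CBb[k]$, which gives the first inequality. Componentwise rounding gives the last.

For the middle inequality, put $\Phi=A-B(CB)^{-1}CA$. Then

$$
x[k]=\Phi x[k-1]+B(CB)^{-1}y[k].
$$

An unstable zero $\lambda$ is an eigenvalue of $\Phi$. Let $f$ be a left eigenvector for it, and put $g=fB(CB)^{-1}$. If $g=0$, then $fA=\lambda f$, contrary to stability. Put $g_k=\operatorname{Re}(\lambda^{-k}g)$, and scale $f$ so that $g_1\ne0$.

The attacker can make $y[k]$ any point of $CAx[k-1]+\Lambda$. Given $\eta>0$, choose it within distance $\rho=\rho(\Lambda)$ of $(\rho+\eta)\operatorname{sign}(g_k)^\top$. Then $\|y\|_\infty\le2\rho+\eta$ and $g_ky[k]\ge\eta\|g_k\|_1$. Hence

$$
\operatorname{Re}(\lambda^{-k}fx[k])=\sum_{i=1}^kg_iy[i]\ge\eta\|g_1\|_1>0,
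$$

and the state diverges. ∎

For generic actuator directions, this already determines the exponent.

**Theorem 1.** Fix a real plant satisfying Assumptions 1 and 2. For Lebesgue almost every invertible $G\in\mathbb R^{m\times m}$, the plant with input matrix $B_cG$ has the following property. For every $\delta>0$ and most small $T$,

$$
T^{\nu/m+\delta}\le\epsilon^*(T)\le T^{\nu/m-\delta}.
$$

*Proof:* The assumptions and the number $\nu$ are unaffected by $G$. It suffices to let $G$ range over a compact set of invertible matrices. Fix a rational $\eta>0$, and call $(G,T)$ bad if $Gu$ belongs to

$$
\Omega_T=\{\xi:\|CB\xi\|_\infty\le T^{\nu/m+\eta}\}
$$

for some nonzero $u\in\mathbb Z^m$.

By (2), $\Omega_T$ has volume $O(T^{m\eta})$, and only vectors with $\|u\|_\infty=O(T^{-\nu})$ can occur. For fixed $u$, integrate first over the column of $G$ that multiplies the largest entry of $u$. This shows that the matrices with $Gu\in\Omega_T$ have measure $O(T^{m\eta}\|u\|_\infty^{-m})$. Summing over $u$ gives $O(T^{m\eta}\log(1/T))$.

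Apply Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma along $\tau=2^{-i}$. For almost every $G$ and all large $i$, the bad periods in $[\tau/2,\tau]$ have measure at most $\tau^{1+\eta/2}$.

At the other periods, the lattice $CBG\,d\mathbb Z^m$ has $\ell\ge dT^{\nu/m+\eta}$. By Minkowski's second theorem, the product of its successive minima is $O(T^\nu)$. The largest of them is therefore $O(T^{\nu/m-(m-1)\eta})$. The covering radius is at most half their sum, so it obeys the same bound. Proposition 1 with $\eta<\delta/m$ finishes the proof. ∎

Rational plants form a null set, so Theorem 1 says nothing about them. Section V shows that for such plants both lattice bounds of Proposition 1 can miss the exponent.

### B. Attack method 2 via integer prefilters

The attacker chooses integer polynomial vectors $w_1,\dots,w_k$ and writes a real attack as $a=\sum_iw_i\beta_i$. The injected signal is

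$$
b=\sum_{i=1}^kw_i\,q(\beta_i), \tag{8}
$$

where $q$ acts on each sample. The same vectors also yield a lower bound for every other attack.

**Proposition 2.** Fix $T$. Let $w_1,\dots,w_m\in\mathbb Z[\zeta]^m$ be independent over $\mathbb F$, and put $\gamma_i=\|P_Tw_i\|_1$. Let $V$ be the span of $w_1,\dots,w_k$, where $0\le k\le m$.

(a) If $V$ is vulnerable at $T$, then $\epsilon^*(T)\le\frac d2\sum_{i\le k}\gamma_i$.

(b) If $V$ is not vulnerable at $T$, then

$$
\epsilon^*(T)\ge\min_{i>k}\frac{d\,|\det CB|}{\prod_{h\ne i}\gamma_h}.
$$

*Proof:* (a) Given $\eta>0$, take an unbounded $a$ lying in $V$ with $\|P_Ta\|_\infty\le\eta$. After delaying $a$, we may write $a=\sum_{i\le k}w_i\beta_i$ with power series $\beta_i$. The signal (8) takes values in $d\mathbb Z^m$, and

$$
b-a=\sum_{i\le k}w_i\,(q(\beta_i)-\beta_i).
$$

Hence $b-a$ is bounded, $b$ is unbounded, and $\|P_Tb\|_\infty\le\eta+\frac d2\sum_{i\le k}\gamma_i$.

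(b) Let $b$ be an unbounded quantized attack with bounded output $y$. Then $b$ does not lie in $V$. By Cramer's rule, for some $i>k$ the series

$$
\Delta=\det(w_1,\dots,w_{i-1},b,w_{i+1},\dots,w_m)
$$

is nonzero. Its coefficients lie in $d\mathbb Z$. Multiplying the matrix by $P_T$ gives

$$
(\det P_T)\,\Delta=\det(P_Tw_1,\dots,P_Tw_{i-1},y,P_Tw_{i+1},\dots,P_Tw_m).
$$

The lowest nonzero coefficient of $\det P_T$ is $\det CB$. The lowest nonzero coefficient on the left therefore has modulus at least $d|\det CB|$. Expanding the determinant shows that every coefficient on the right has modulus at most $\|y\|_\infty\prod_{h\ne i}\gamma_h$. ∎

To construct the vectors $w_i$, we use two published results.

*Transference* [14]. If $L\subset\mathbb R^k$ is a full-rank lattice whose dual has no nonzero vector of Euclidean length below $\eta$, then $L$ contains $k$ independent vectors of length at most $k/\eta$.

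*Nondivergence* [11, Theorem 5.2 and Proposition 3.2]. For positive integers $k,n$, there are $c_1,\alpha>0$ with the following property. Let $h(t)$ be a $k\times k$ matrix of real polynomials of degree at most $n$, invertible for $t\in[1/4,2]$. Suppose that $0<\kappa\le1$ and

$$
\sup_{t\in[1/2,1]}\operatorname{vol}(h(t)Z)\ge\kappa
$$

whenever the columns of $Z$ form a basis of a nonzero primitive sublattice of $\mathbb Z^k$. Then, for every $\eta>0$, the set of $t\in[1/2,1]$ for which $h(t)\mathbb Z^k$ has a nonzero vector shorter than $\eta$ has measure at most $c_1(\eta/\kappa)^\alpha$.

This is the polynomial case of the cited theorem, applied on finitely many subintervals whose $3^k$-fold enlargements lie in $[1/4,2]$. Suprema of polynomials of bounded degree over these intervals are comparable.

**Lemma 6.** Suppose that the plant has rational data. Let $V\ne0$ and $\delta>0$. For most small $T$, the space $V$ has a basis of vectors $w\in\mathbb Z[\zeta]^m$ with $\|P_Tw\|_1\le T^{\sigma(V)-\delta}$. Their degrees are bounded independently of $T$.

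*Proof:* Put $\mu=\sigma(V)-\delta/3$ and take $U$ from Lemma 5. Choose a basis $u_1,\dots,u_k$ of $U$ in $\mathbb Z[\zeta]^m$, and let $Y(T)$ be the corresponding matrix from Section III-B.

Choose a $k\times k$ submatrix $H(T)$ of $Y(T)$ with $\operatorname{ord}\det H=r_0(U)$. By Cramer's rule and the minimality of this order, $Y=\Xi H$ with a matrix $\Xi$ of rational functions regular at $T=0$.

Let $Z'$ be an integer matrix of full column rank, whose columns are the coordinates of a basis of a subspace $U'\subseteq U$. The maximal minors of $HZ'$ occur among those of $YZ'$, and $YZ'=\Xi HZ'$. The Cauchy–Binet formula therefore gives $\operatorname{ord}(HZ')=r_0(U')$.

These minors are polynomials in $T$ of bounded degree. Because the data are rational, their coefficients have a common denominator that does not depend on $Z'$. Some minor of $H(\tau t)Z'$, viewed as a polynomial in $t$, thus has a coefficient of modulus at least $c\tau^{r_0(U')}$. By equivalence of norms on polynomials of bounded degree,

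$$
\sup_{t\in[1/2,1]}\operatorname{vol}(H(\tau t)Z')\ge c\,\tau^{r_0(U')}, \tag{9}
$$

uniformly in $Z'$ and $\tau$.

Now define the polynomial matrix

$$
h(t)=\tau^{\mu-r_0(U)}\operatorname{adj}(H(\tau t))^\top=\theta(t)\,\tau^\mu H(\tau t)^{-\top}.
$$

Here $\theta(t)=\tau^{-r_0(U)}\det H(\tau t)$. Its modulus is bounded above and away from zero on $[1/4,2]$, uniformly for small $\tau$.

Let $Z$ be a basis matrix of a primitive sublattice of rank $j$. Let $Z'$ be a basis matrix of the integer vectors orthogonal to it, so that $\dim U-\dim U'=j$. Lattice duality gives

$$
\operatorname{vol}(H^{-\top}Z)=\frac{\operatorname{vol}(HZ')}{|\det H|},
$$

where an empty matrix has volume $1$. By (9) and (6),

$$
\sup_{t\in[1/2,1]}\operatorname{vol}(h(t)Z)\ge c\,\tau^{\mu j+r_0(U')-r_0(U)}\ge c.
$$

Apply nondivergence with $\eta=\tau^{\delta/3}$. For $T\in[\tau/2,\tau]$ outside a set of measure $O(\tau^{1+\alpha\delta/3})$, every nonzero vector of $H(T)^{-\top}\mathbb Z^k$ has length at least $cT^{-\mu+\delta/3}$. Summing over dyadic intervals, we see that this holds for most small $T$.

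For such $T$, transference gives $k$ independent vectors of $H(T)\mathbb Z^k$ of length $O(T^{\mu-\delta/3})$. Since $\Xi$ is bounded near zero, the corresponding integer polynomials $u\in U$ satisfy

$$
\|Ru\|_1=O(T^{\sigma(V)-2\delta/3}).
$$

They span $U$ over $\mathbb Q$, so they include an $\mathbb F$-basis of $V$.

It remains to pass from $R$ to $P_T$. We have $\det R=T^\nu(g_0(\zeta)+O(T))$ with a nonzero polynomial $g_0$. Multiplication by $g_0$ is injective on the finite-dimensional real span of $U$. The identity $(\det R)u=\operatorname{adj}(R)Ru$ therefore gives $\|u\|_1=O(T^{-\nu}\|Ru\|_1)$.

Put $w=(1-\zeta)^Ku$. By Lemma 2,

$$
\|P_Tw\|_1\le\|Ru\|_1+O(T^K)\|u\|_1=O(T^{\sigma(V)-2\delta/3}).
$$

This is at most $T^{\sigma(V)-\delta}$ for small $T$. ∎

### C. The optimal exponent

We can now match the two bounds of Proposition 2.

**Theorem 2.** Consider a stable square plant with rational data that satisfies Assumptions 1 and 2, and let $\sigma^*$ be given by (3). For every $\delta>0$ and most small $T$,

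$$
T^{\sigma^*+\delta}\le\epsilon^*(T)\le T^{\sigma^*-\delta}.
$$

The upper bound is achieved by an attack of the form (8), with filter length independent of $T$.

*Proof:* Put $\eta=\delta/(2m)$. Take the chain of Lemma 4, and let $V_j$ be its first vulnerable member. By Lemma 1, for all small $T$, the space $V_j$ is vulnerable at $T$ and $V_{j-1}$ is not.

Set $\mu_h=\sigma_i$ for $\dim V_{i-1}<h\le\dim V_i$. By (5), $\sum_h\mu_h=\nu$.

Apply Lemma 6 to each $V_i$, and successively extend the basis of $V_{i-1}$ by vectors from the basis of $V_i$. For most small $T$, this gives independent vectors $w_1,\dots,w_m\in\mathbb Z[\zeta]^m$ such that the first $\dim V_i$ of them span $V_i$ and

$$
\gamma_h\le T^{\mu_h-\eta}\qquad(h=1,\dots,m).
$$

For $h\le\dim V_j$ we have $\mu_h\ge\sigma^*$. Proposition 2(a), applied to $V_j$, gives

$$
\epsilon^*(T)\le\tfrac12md\,T^{\sigma^*-\eta}.
$$

For $i>\dim V_{j-1}$ we have $\mu_i\le\sigma^*$. Proposition 2(b), applied to $V_{j-1}$, together with (2) gives

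$$
\epsilon^*(T)\ge\min_{i>\dim V_{j-1}}\frac{c\,T^\nu}{T^{\nu-\mu_i-(m-1)\eta}}\ge c\,T^{\sigma^*+(m-1)\eta}.
$$

Since $m\eta<\delta$, the constants are absorbed for small $T$. ∎

## V. Examples

Throughout this section, $g(s)=1/(s+1)$. Every example has a vector relative degree with some $r_i\ge3$, so both assumptions hold.

### A. The same zeros with four different exponents

For $n=2,3,4,5$, consider the transfer matrix

$$
\begin{bmatrix}g&g^n\\0&g^4\end{bmatrix}.
$$

These plants have vector relative degree $(1,4)$ and the same determinant $\det P_T$. For all of them, $\|CB\|d$ is of order $T$.

The line $W_0$ spanned by the second input has $r(W_0)=\min(n,4)$. Every other line has relative degree $1$. Hence $\sigma(\mathbb F^2)=\min\{5/2,\,5-r(W_0)\}$.

By Lemma 1, $W_0$ is vulnerable exactly when the discretizations of $g^n$ and $g^4$ share a zero in $0<|\zeta|\le1$. This holds for $n=4$. It fails for $n=3$ and $n=5$, because the zeros for $g^3,g^4,g^5$ converge [3] to the roots of the pairwise coprime polynomials

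$$
1+4\zeta+\zeta^2,\qquad(1+\zeta)(1+10\zeta+\zeta^2),\qquad1+26\zeta+66\zeta^2+26\zeta^3+\zeta^4.
$$

For $n=2$, the line $W_0$ does not affect the maximum in (3). We obtain the following values.

| $n$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\sigma^*$ | $5/2$ | $2$ | $4$ | $1$ |

For $n=5$, no attack improves the exponent of $\|CB\|d$ at most small periods. For $n=4$, the attacker gains three powers of $T$.

### B. Every rational exponent at least 2

Let $m\ge2$ and $p\ge m+1$. Consider the plant with inputs $u_i$ and outputs

$$
y_i=gu_i+g^2u_{i+1}\quad(i<m),\qquad y_m=g^pu_m.
$$

Here $\nu=m-1+p$, and $\|CB\|$ is of order $T$.

The first $m-1$ rows of $\hat P$ have the form $\phi(J_0+\theta J_1)$. The series $\phi$ and $\theta$ have order exactly $1$ in $T$, and $J_0$ and $J_1$ delete the last and the first coordinate, respectively.

Let $X$ be a basis matrix of a subspace $W$ of dimension $k<m$. The maximal minors of $(J_0+\theta J_1)X$ are polynomials in $\theta$ over $\mathbb F$ of degree at most $k$. Suppose that they all vanish. Then the $\mathbb F(\theta)$-span of $W$ contains the kernel vector $((-\theta)^{m-1},\dots,-\theta,1)^\top$. This is impossible, since no nonzero row over $\mathbb F$ annihilates that vector.

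Some minor therefore has order at most $k$, and $r(W)\le2k\le k\nu/m$. The plant is balanced, so

$$
\sigma^*=\frac{m-1+p}{m}.
$$

Every rational number at least $2$ has this form.

### C. Both one-step lattice bounds can miss the exponent

For $p\ge5$, take the stable plant with rational data whose step response is

$$
S(t)=e^{-t}\begin{bmatrix}t&0&t^2\\0&t^2&t^3\\0&0&t^p\end{bmatrix}.
$$

Its vector relative degree is $(1,2,p)$. Put $L_j=\sum_kk^j\zeta^k$. Up to the factor $1-\zeta$, the first two rows of $\hat P$ are $(\phi_1,0,\phi_2)$ and $(0,\phi_2,\phi_3)$, where

$$
\phi_j=T^jL_j-T^{j+1}L_{j+1}+O(T^{j+2}).
$$

These rows show that every line has relative degree at most $2$.

For the plane annihilated by a nonzero row $(a_1,a_2,a_3)$ over $\mathbb F$, the same rows give a minor proportional to

$$
a_1\phi_2^2+a_2\phi_1\phi_3-a_3\phi_1\phi_2.
$$

An order above $5$ would force $a_3=0$ and $2L_3/L_2=L_2/L_1+L_4/L_3$. But $L_{j+1}/L_j=1+2^j\zeta+O(\zeta^2)$, so the coefficients of $\zeta$ on the two sides are $8$ and $10$. Every plane therefore has relative degree at most $5$. The plant is balanced, and $\sigma^*=1+p/3$.

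Now consider the one-step lattice $\Lambda$. On it, the linear form $e^T(y_1/T-y_2/T^2)$ takes values in $d\mathbb Z$. Hence $\rho(\Lambda)\ge cT^2$. The rank-two sublattice on which this form vanishes has covolume $O(T^{p+1})$, so $\ell(\Lambda)=O(T^{(p+1)/2})$ by Minkowski's theorem. Since

$$
2<1+\frac p3<\frac{p+1}{2},
$$

neither lattice bound of Proposition 1 is sharp. Both gaps grow without limit with $p$.

### D. The restrictions in Theorem 2 are needed

Suppose that a two-input plant has $\nu=5$, and that at some period a nonzero integer polynomial vector $w$ satisfies $\|P_Tw\|_1=O(T^3)$. Proposition 2, applied to the line spanned by $w$, gives

$$
\epsilon^*(T)=O(T^3)\qquad\text{or}\qquad\epsilon^*(T)\ge cT^2. \tag{10}
$$

Either alternative excludes the exponent $5/2$.

*Exceptional periods.* Take the step response

$$
S(t)=e^{-t}\Big(\sum_{j=0}^4\frac{t^j}{j!}\Big)\begin{bmatrix}t&t^2\\0&t^4\end{bmatrix}=\begin{bmatrix}t&t^2\\0&t^4\end{bmatrix}+O(t^6).
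$$

Every line has relative degree at most $2$, so $\sigma^*=5/2$. For $T=1/N$ with $N$ a large integer, let $u=(-(1+\zeta),\,N(1-\zeta))^\top$. Since $L_2/L_1=(1+\zeta)/(1-\zeta)$, the first entry of $Ru$ vanishes. The second has norm $O(T^3)$. By Lemma 2, the vector $w=(1-\zeta)^6u$ leads to (10). Thus every large integer sampling frequency is exceptional for this plant.

*Irrational data.* Take the transfer matrix

$$
\begin{bmatrix}g&\omega g\\0&g^4\end{bmatrix},
$$

where $\omega$ is irrational and $|N\omega-N'|\le N^{-2}$ for infinitely many integer pairs with $N>0$. Every line in $\mathbb F^2$ has relative degree $1$, so (3) would give $5/2$. However, $w=(1-\zeta)^6(-N',N)^\top$ satisfies

$$
\|P_Tw\|_1=O(TN^{-2}+NT^4)=O(T^3)
$$

throughout $T\in[1/(2N),1/N]$. Hence (10) holds on all these intervals, and the conclusion of Theorem 2 fails.

## VI. Conclusion

We have found the exact fast-sampling exponent of the optimal quantized attack, at most small periods, for stable square plants with rational data, a vector relative degree and an unstable sampled zero. One family of integer filters supplies both the attack and the lower bound against all other attacks. The exponent depends on the arithmetic of the coupling between inputs, so plants with the same zeros and the same relative degrees can be protected very differently by quantization. The factors smaller than any power of $T$, and plants without a vector relative degree, are not treated here.
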